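# Convergence, rates and recovery for ISTA and FISTA tuned by Laplace mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravazzi and Magli tuned the thresholds of iterative shrinkage-thresholding by fitting a two-component Laplace mixture to the iterates. They stated a convergence theorem for the method without momentum, assuming that any $K$ columns of the sensing matrix are independent. We keep the two mixture scales in the order prescribed by the model and take $K\le n/4$. We then prove convergence for every sensing matrix and every momentum sequence bounded away from one. Under the column hypothesis, we prove it for every momentum sequence in $[0,1]$, including FISTA without restart. The step-size bound is sharp. We also show that the original smoothing rule forces logarithmic convergence to nonzero sparse limits, whereas a geometric rule generically gives linear convergence. Finally, we replace the a posteriori error bound by an a priori recovery guarantee that allows noise.

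**Keywords:** Compressed sensing, Laplace mixture models, Reweighted $\ell_1$ minimization, FISTA, Ax's theorem

## 1 Introduction

We study the recovery of a sparse vector $x^\star\in\mathbb R^n$ from measurements $y=Ax^\star+\eta$, where $A\in\mathbb R^{m\times n}$ is nonzero and $\eta$ is noise. The iterative shrinkage-thresholding algorithm (ISTA, [2]) and its accelerated version (FISTA, [3]) apply the same threshold to every coordinate. Reweighting [4] reduces the resulting bias by lowering the thresholds of coordinates that appear to be significant.

Ravazzi and Magli [1] obtain the weights from a two-component Laplace mixture model (2-LMM) whose scales are re-estimated at each iteration. Their main theorem [1, Theorem 2] states that 2-LMM-ISTA converges if any $K$ columns of $A$ are independent, where $K$ is a guess of the sparsity. Convergence of 2-LMM-FISTA is supported only by experiments, and no rate is given. Their error bound [1, Theorem 3] assumes properties of the limit that can be checked only after the run.

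In this paper we prove the following.

1. The column hypothesis can be removed, even with momentum bounded away from one. If it is kept, any momentum in $[0,1]$ is allowed, so 2-LMM-FISTA converges (Theorem 2).
2. With the smoothing rule of [1], the distance to a nonzero $K$-sparse limit is never $o(1/\log t)$. A geometric rule makes the convergence linear under a generic condition (Theorem 3).
3. Under the null space property and conditions on the data alone, 2-LMM-ISTA started at zero locates the support. Its error is that of least squares on the detected set, plus $O(\lambda)$ (Theorem 4).

The main tool is a finiteness theorem for the stationary points, which needs no genericity assumption (Theorem 1).

### 1.1 Outline

Section 2 recalls the estimation problem. Section 3 presents the algorithm, the related literature and the results, and Section 4 concludes. Appendices 1–4 contain the proofs.

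### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $|x|$ for the entrywise modulus, and $\circ$ for the entrywise product. The nonincreasing rearrangement of $|x|$ is $r(x)$. For an index set $T$, $x_T$ is a subvector and $A_T$ a column submatrix. The pseudoinverse of $A$ is $A^+$. Soft thresholding is $\mathcal S_\gamma(v)_i=\operatorname{sgn}(v_i)(|v_i|-\gamma_i)_+$. The letters $C$ and $\delta$ denote positive constants, independent of $t$, that may change from line to line.

## 2 Mathematical formulation

### 2.1 Estimation with the 2-LMM

Let $1\le K<n$ and $p=K/n$. In the model of [1], a coefficient is Laplace distributed with a small scale $\alpha$ with probability $1-p$, and with a larger scale $\beta$ with probability $p\ll1/2$. Put $f(x)=\frac12\|y-Ax\|^2$ and $P=\|\pi\|_1$. The cost function [1, (12)] is

$$
V=f(x)+\lambda\Big[\frac{\langle\pi,|x|\rangle+\epsilon}{\alpha}+\frac{\langle\mathbf 1-\pi,|x|\rangle+\epsilon}{\beta}+P\log\alpha+(n-P)\log\beta+\sum_i\mathrm{KL}(\pi_i)\Big].\tag{1}
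$$

Here $\lambda>0$, the vector $\pi\in[0,1]^n$ has at least $K$ zeros, and $\mathrm{KL}(s)=s\log\frac s{1-p}+(1-s)\log\frac{1-s}p\ge0$. Partial minimization of $V$ involves

$$
a(s;\alpha,\beta)=\Big(1+\frac{p\alpha}{(1-p)\beta}e^{s(1/\alpha-1/\beta)}\Big)^{-1},\qquad \omega_i=\frac{\pi_i}\alpha+\frac{1-\pi_i}\beta,\tag{2}
$$

$$
\widehat\alpha=\frac{\langle\pi,|x|\rangle+\epsilon}{P},\qquad\widehat\beta=\frac{\langle\mathbf 1-\pi,|x|\rangle+\epsilon}{n-P}.\tag{3}
$$

### 2.2 Stationary points

**Definition 1.** Let $x\ne0$, and let $T$ index $K$ largest entries of $|x|$. For $\epsilon>0$, the point $(x,\pi,\alpha,\beta,\epsilon)$ is *stationary* if $0<\alpha<\beta$ and

$$
A^\top(y-Ax)\in\lambda\,\omega\circ\partial\|x\|_1,\qquad \pi_i=\mathbf 1_{\{i\notin T\}}a(|x_i|;\alpha,\beta),\qquad(\alpha,\beta)=(\widehat\alpha,\widehat\beta).\tag{4}
$$

For $\epsilon=0$, it is stationary if

$$
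x_{T^c}=0,\quad\pi=\mathbf 1_{T^c},\quad\alpha=0,\quad\beta=\frac{\|x\|_1}K,\quad A_T^\top(y-Ax)\in\frac\lambda\beta\,\partial\|x_T\|_1.\tag{5}
$$

Conditions (4) are the fixed-point relations [1, (19)]. Conditions (5) are their limiting form, used in [1, Appendix 4].

## 3 Iterative methods and main results

### 3.1 2-LMM-tuned shrinkage-thresholding with momentum

**Algorithm 1.** Fix $\tau>0$, $c\ge0$, momentum parameters $b_t\in[0,1]$, and a positive sequence $\kappa_t\to0$. Start from any $x^{-1},x^0\in\mathbb R^n$, $\pi^0\in[0,1]^n$, $0<\alpha_0\le\beta_0$ and $\epsilon_0>0$. For $t=0,1,\dots$:

1. Compute $\omega^t$ from $(\pi^t,\alpha_t,\beta_t)$ by (2).
2. Set $z^t=x^t+b_t(x^t-x^{t-1})$, $v^t=z^t+\tau A^\top(y-Az^t)$ and $x^{t+1}=\mathcal S_{\tau\lambda\omega^t}(v^t)$.
3. Let $T_{t+1}$ index the $K$ largest entries of $|x^{t+1}|$, with ties going to smaller indices. Set $\pi_i^{t+1}=\mathbf 1_{\{i\notin T_{t+1}\}}a(|x_i^{t+1}|;\alpha_t,\beta_t)$.
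4. Set $\epsilon_{t+1}=\min\{\epsilon_t,\ \kappa_{t+1}+c\|x^{t+1}-x^t\|+r(x^{t+1})_{K+1}/n\}$.
5. Evaluate (3) at $(x^{t+1},\pi^{t+1},\epsilon_{t+1})$. If $\widehat\alpha\le\widehat\beta$, set $(\alpha_{t+1},\beta_{t+1})=(\widehat\alpha,\widehat\beta)$. Otherwise *pool*: set both scales to $(\|x^{t+1}\|_1+2\epsilon_{t+1})/n$.

With $\kappa_t=1/\log(t+1)$, the choice $b_t=0$ gives 2-LMM-ISTA, and the momentum of [3] gives 2-LMM-FISTA.

Pooling is our only change to the recursion of [1]. It acts only when (3) would violate the ordering $\alpha\le\beta$ of the model. Because the initial state is arbitrary, Theorems 2 and 3 also cover every run without pooling in which $\alpha_t\le\beta_t$ from some time on. In Theorem 4 pooling never occurs.

### 3.2 Relation to prior literature

The closest result is [1, Theorem 2]. The last step of its proof infers convergence from a convergent subsequence and $x^{t+1}-x^t\to0$, which is not sufficient in general. Its descent estimate also uses $\tau<\|A\|^{-2}$. We take the cost function and its alternating minimization from [1], but rely on none of its theorems.

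With prescribed scales, the prior is that of the spike-and-slab Lasso [5]. The term $r(x)_{K+1}/n$, and the distinction between $\epsilon_t\to0$ and $\epsilon_t\not\to0$, go back to [6].

For reweighted $\ell_1$ methods with FISTA-type extrapolation, Yu and Pong [7, Theorem 3.4] prove convergence for a fixed separable penalty when $\sup b_t<1$. Wang, Zeng and Wang [8] allow geometrically decreasing smoothing, again with $\sup b_t<1$. They also observe that large weights freeze coordinates at zero, a mechanism we use. These Kurdyka–Łojasiewicz analyses do not cover Algorithm 1, where $V$ may tend to $-\infty$, the smoothing may decay arbitrarily slowly, and $b_t$ may tend to one. Even for convex problems, convergence of the classical FISTA iterates was settled only in 2025 [9, 10].

The use of Ax's theorem [11] to exclude curves of critical points of a mixture is due to H. Wang [12]; see also [13, 14]. Those papers treat a fixed Gaussian mixture density. Here the two scales are unknowns coupled to a regression, and they must first be eliminated.

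Our rate proof adapts the error-bound method [15, 16]. Oracle guarantees with explicit dependence on the dimension are known for other nonconvex algorithms [17]. Theorem 4 concerns the algorithm of [1] and does not compete with those results on constants.

### 3.3 Convergence analysis

**Theorem 1 (Finiteness).** *For every $A,y,\lambda,K$ and every fixed $\epsilon\ge0$, the tuple $(\pi,\alpha,\beta,Ax,x_{T^c})$ takes finitely many values on the stationary points. If any $K$ columns of $A$ are independent, there are finitely many stationary points.*

**Theorem 2 (Convergence).** *Let $K\le n/4$, $\bar b=\sup_tb_t$ and*

$$
\tau\|A\|^2<\frac{2+2\bar b}{1+2\bar b}.\tag{6}
$$

*For every $A$, $y$ and initial state, pooling occurs finitely often, $T_t$ is eventually a fixed set $T$, and $(Ax^t,\pi^t,\alpha_t,\beta_t,\epsilon_t)$ converges. Exactly one of the following holds.*

- *(a) $\epsilon_\infty>0$, and the iterates converge to a stationary point with $r(x^\infty)_{K+1}\ge n\epsilon_\infty$.*
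- *(b) $\epsilon_\infty=0$, and $x^t$ is eventually nonzero and supported on $T$. If $\bar b<1$ or $A_T$ is injective, the iterates converge to a stationary point.*
- *(c) $\epsilon_\infty=0$, and $x^t=0$ for all large $t$.*

Thus 2-LMM-ISTA converges for every $A$ when $\tau<2\|A\|^{-2}$. Under the column hypothesis of [1], 2-LMM-FISTA converges when $\tau<\frac43\|A\|^{-2}$.

**Example 1 (The bound (6) cannot be increased).** The bound is the classical stability limit of extrapolated gradient steps on a quadratic, and thresholding does not enlarge it. Take $A=e_1^\top$, $y=0$, $b_t\to\bar b$ and $(\tau-1)(1+2\bar b)>1$. Write $x^t=(-1)^tu_te_1$, with $u_{-1}=u_0$ large. By (10) below, the threshold on the first coordinate is bounded while $u_t\ge1$. Hence
$$u_{t+1}\ge(\tau-1)(1+2b_t)\min\{u_t,u_{t-1}\}-C,$$
and $u_t\to\infty$.

**Example 2 (Some bound on $K/n$ is needed).** Run the recursion of [1] with $p=2/5$, $y=0$ and $x^0=0$. Then $x^t=0$, and (2)–(3) give
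$$\frac{\alpha_{t+1}}{\beta_{t+1}}=\frac23+\frac{10}9\,\frac{\alpha_t}{\beta_t}.$$
Since $\beta_t\ge\epsilon_t/n\ge\delta/\log(t+1)$, we get $\alpha_t\to\infty$. So [1, Theorem 2] also requires a restriction on $K/n$.

**Theorem 3 (Rate).** *Suppose that case (b) of Theorem 2 holds and $x^t\to x^\infty$.*

*(i) If $\kappa_t=1/\log(t+1)$, then $\limsup_t\|x^t-x^\infty\|\log t>0$.*

*(ii) Let $A_T$ be injective, with least singular value $\sigma$. Suppose that $\lambda$ avoids a finite set determined by $(A,y,K)$, or that $\lambda K^2<\sigma^2\|x^\infty\|_1^2$. Then, for some $q\in(0,1)$,*
$$\|x^t-x^\infty\|\le C\max_{1\le s\le t}q^{t-s}\kappa_s .$$

Under (ii), the rule of [1] therefore has the sharp rate $O(1/\log t)$, and every geometric sequence $\kappa_t$ gives linear convergence.

**Definition 2.** The matrix $A$ has the *null space property* of order $2K$ if $\|h_U\|_1<\|h_{U^c}\|_1$ whenever $h\in\ker A\setminus\{0\}$ and $|U|\le2K$.

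Gaussian matrices have this property with high probability when $m\ge CK\log(en/K)$ [18, Chapter 9].

**Theorem 4 (A priori recovery).** *Let $A$ have the null space property of order $2K$, with $K\le n/4$. Let $b_t=0$, $\tau<2\|A\|^{-2}$, $x^0=0$, and let $\kappa_t$ be nonincreasing. There is $M=M(A,K,\tau)$ with the following property. Suppose that $y=Ax^\star+\eta$, that $S=\operatorname{supp}x^\star$ satisfies $1\le|S|\le K$, and that*

$$
M\|\eta\|\le\sqrt\lambda\le\frac{\min_{i\in S}|x_i^\star|}M,\qquad\min\{\alpha_0,\epsilon_0,\kappa_{t_0}\}\ge M\|x^\star\|,\tag{7}
$$

*where $t_0=\lceil M\epsilon_0\|x^\star\|/\lambda\rceil$. Then pooling never occurs, case (b) holds with $S\subseteq T$, Theorem 3(ii) applies, and*

$$\|x^\infty-x^\star\|\le\|A_T^+\eta\|+\frac{2\lambda K^{3/2}}{\sigma^2\|x^\star\|_1}.$$

For $\kappa_t=1/\log(t+1)$, the second condition in (7) is only a normalization. Replacing $(y,\lambda)$ by $(sy,s^2\lambda)$ preserves the first condition and enforces the second for small $s$, because $s\log(1/s)\to0$.

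## 4 Conclusions

We have proved convergence of 2-LMM-ISTA for arbitrary sensing matrices, and of 2-LMM-FISTA under the column hypothesis of [1]. The analysis identifies the term $1/\log(t+1)$ as an obstruction to fast convergence and yields a recovery guarantee with no assumptions on the limit. We claim stationarity of the limit, not local minimality. An explicit value of $M$ and the message-passing variant of [1] are not treated here.

## Appendix 1: proof of Theorem 1

We use two published results.

**Lemma 1.**

*(i) [11, Theorem 3] If $d\ge1$ real-analytic functions $u_1,\dots,u_d$ on an interval are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d+1$ over $\mathbb R$.*

*(ii) [19] A set definable in the real exponential field is a finite union of connected real-analytic submanifolds.*

Fix $T$ and the sign vector of $x$; there are finitely many choices. After changing the signs of columns, assume $x\ge0$. Put
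$$I=T\cap\operatorname{supp}x\ne\emptyset,\qquad J=\operatorname{supp}x\setminus T,\qquad \nu=1/\beta,\qquad \xi=y-Ax.$$
Stationarity gives $A_I^\top\xi=\lambda\nu\mathbf 1$. Hence $w=(A_I^\top)^+\mathbf 1$ satisfies $A_I^\top w=\mathbf 1$, and $w\neq0$. If $Q$ is the orthogonal projector onto $(\operatorname{range}A_I)^\perp$, then

$$\xi=\lambda\nu w+Qy-QA_Jx_J.\tag{8}$$

**The case $\epsilon=0$.** Here $J=\emptyset$ and $\|x\|_1=\langle w,Ax\rangle$, so

$$\nu\|x\|_1-K=\psi_w(\nu):=\nu\langle w,y\rangle-\lambda\nu^2\|w\|^2-K.\tag{9}$$

By (5), $\nu$ is a root of this quadratic. It determines $Ax$ through (8).

**The case $\epsilon>0$.** By Lemma 1(ii), it suffices to show that $\alpha,\beta,x_J$ are constant along every analytic arc of stationary points. Along such an arc, put
$$\gamma=1/\alpha-1/\beta>0,\qquad u_j=\gamma x_j\ \ (j\in J),\qquad \mathbb L=\mathbb R(u_j:j\in J).$$
For $j\in J$, relations (4) give

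$$\pi_j=\frac{A_j^\top\xi/\lambda-\nu}\gamma,\qquad e^{u_j}=\frac{(1-p)(\gamma+\nu)(1-\pi_j)}{p\nu\pi_j}.$$

By (8), both belong to $\mathbb L(\gamma,\nu)$. We claim that $\gamma$ and $\nu$ are algebraic over $\mathbb L$.

The scale equations give $\langle\omega,x\rangle+\epsilon(\gamma+2\nu)=n$. The inclusion in (4) gives $\lambda\langle\omega,x\rangle=\langle y-\xi,\xi\rangle$. Substituting (8), we obtain

$$\lambda\|w\|^2\nu^2-(\langle w,y\rangle+2\epsilon)\nu=\epsilon\gamma+H(1/\gamma),\tag{A}$$

where $H$ is a polynomial over $\mathbb L$. With $n_0=n-K-|J|$, the equation $\alpha=\widehat\alpha$ reads

$$\sum_{j\in J}\pi_j+n_0\frac{(1-p)(\gamma+\nu)}{(1-p)\gamma+\nu}=(\gamma+\nu)\Big(\epsilon+\frac1\gamma\sum_{j\in J}\pi_ju_j\Big).\tag{B}$$

By (A), $\nu$ is algebraic over $\mathbb L(\gamma)$. Suppose that $\gamma$ is transcendental over $\mathbb L$. The degree in $\gamma$ defines a non-Archimedean absolute value $|\cdot|_*$ on $\mathbb L(\gamma)$, trivial on $\mathbb L$, with $|\gamma|_*>1$. Extend it to $\mathbb L(\gamma,\nu)$.

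The right side of (A) has absolute value $|\gamma|_*$, which forces $|\nu|_*=|\gamma|_*^{1/2}$. By (8), $|\pi_j|_*\le|\nu|_*/|\gamma|_*<1$. The left side of (B) then has absolute value at most $1$, while the right side has absolute value $|\gamma|_*>1$. This contradiction proves the claim.

Consequently every $e^{u_j}$ is algebraic over $\mathbb L$. Choose a maximal subfamily of the $u_j$ that is $\mathbb Q$-linearly independent modulo constants, and let $d$ be its size. It generates $\mathbb L$, so adjoining its exponentials gives transcendence degree at most $d$. Lemma 1(i) forces $d=0$.

Thus $\mathbb L=\mathbb R$, and $\gamma,\nu,x_J$ are constant. So are $\pi$ and, by (8), $Ax$. Finally, if $A_T$ is injective, then $Ax$ and $x_{T^c}$ determine $x$. ∎

## Appendix 2: proof of Theorem 2

For $\alpha\le\beta$, the function $a(s)=a(s;\alpha,\beta)$ is nonincreasing, with $a(0)\ge1-p$ and $a(s)\ge a(0)e^{-s/\alpha}$. Write $P_t=\|\pi^t\|_1$.

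**Lemma 2.** *For $t\ge1$,*

$$\langle\omega^t,|x^t|\rangle+\epsilon_t\Big(\frac1{\alpha_t}+\frac1{\beta_t}\Big)=n,\tag{10}$$

$$\frac{\epsilon_t}n\le\alpha_t\le r(x^t)_{K+1}+\frac{\epsilon_t}{P_t},\qquad\|x^t\|_1\le n\beta_t.\tag{11}$$

*Moreover, $\widehat\alpha<\widehat\beta$ whenever $\epsilon>0$, $n/2<P<n$, and $\pi$ and $|x|$ are oppositely ordered.*

*Proof.* Identity (10) follows by substitution in either branch of step 5. It gives the first and last bounds in (11). The pooled value is a convex combination of $\widehat\alpha$ and $\widehat\beta$, so $\alpha_t\le\widehat\alpha$ in both branches. This gives the remaining bound.

For the last claim, Chebyshev's sum inequality gives
$$\frac{\langle\pi,|x|\rangle}P\le\frac{\|x\|_1}n\le\frac{\langle\mathbf 1-\pi,|x|\rangle}{n-P},$$
and $\epsilon/P<\epsilon/(n-P)$. ∎

Put $G=\tau A^\top A$, $\Delta^t=x^t-x^{t-1}$ and $\|u\|_B^2=\langle u,Bu\rangle$. Let $V_t$ be the value of (1) at time $t$, and define

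$$N_t=\frac{\|\Delta^t\|_{2I-G}^2}{4\tau},\qquad L_t=f(x^t)+N_t,\qquad E_t=V_t+N_t,$$

$$d_t=\|\Delta^{t+1}-\Delta^t\|^2+\|A(\Delta^{t+1}+\Delta^t)\|^2 .$$

Since $2I-G$ is positive definite, $\|v^t-x^t\|\le C\sqrt{L_t}$.

**Lemma 3.** *For $t\ge1$,*

$$L_{t+1}+\lambda\langle\omega^t,|x^{t+1}|\rangle\le L_t+\lambda\langle\omega^t,|x^t|\rangle-\delta d_t,\tag{12}$$

$$E_{t+1}\le E_t-\delta d_t,\qquad E_t\ge L_t+\lambda[(n-K)\log\alpha_t+K\log\beta_t].\tag{13}$$

*If $x^t$ is bounded and $d_t\to0$, then $\Delta^t\to0$.*

*Proof.* We have $v^t-x^{t+1}=\tau\lambda\omega^t\circ g$ for some $g\in\partial\|x^{t+1}\|_1$. Write $b=b_t$. By the subgradient inequality and the exact expansion of $f$, the increment of $f+\lambda\langle\omega^t,|\cdot|\rangle$ is at most

$$\frac b\tau\langle(I-G)\Delta^t,\Delta^{t+1}\rangle-\frac1{2\tau}\|\Delta^{t+1}\|^2_{2I-G}.$$

Adding $N_{t+1}-N_t$ gives

$$-\frac1{8\tau}\Big(\|\Delta^{t+1}+\Delta^t\|^2_{(1-b)(2I-G)+bG}+\|\Delta^{t+1}-\Delta^t\|^2_{(2+2b)I-(1+2b)G}\Big).$$

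By (6), the two matrices dominate $\delta G$ and $\delta I$ respectively, uniformly in $b\le\bar b$. This proves (12).

Steps 3–5 do not increase $V$:

- Moving $\pi_i$ from $0$ to its optimal value $a_i=a(|x_i|)$ changes $V$ by $\lambda\log(1-a_i)$. Since $a$ is nonincreasing, step 3 minimizes $V$ over all $\pi$ with at least $K$ zeros.
- $V$ is increasing in $\epsilon$.
- $V$ is strictly convex in $(1/\alpha,1/\beta)$, and step 5 returns its minimizer subject to $\alpha\le\beta$.

This gives the first inequality in (13). The second follows from $P_t\le n-K$ and $\alpha_t\le\beta_t$.

Finally, $d_t\to0$ gives $j\Delta^t=x^{t+j}-x^t+o(1)$ for each fixed $j$. If $x^t$ is bounded, then $\limsup\|\Delta^t\|\le C/j$ for every $j$. ∎

**Lemma 4.** *Let $\bar x$ be stationary with set $T$, and let $I=T\cap\operatorname{supp}\bar x$. Let $\Pi$ be the orthogonal projector onto $\mathcal N=\{h\in\ker A:\operatorname{supp}h\subseteq I\}$. If $T_t=T$ and $x^{t+1}$ has the signs of $\bar x$ on $I$, then $\Pi\Delta^{t+1}=b_t\Pi\Delta^t$.*

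*Proof.* By stationarity, $\operatorname{sgn}\bar x_I\in\operatorname{range}A_I^\top$. All weights on $I$ equal $1/\beta_t$. Hence both the shrinkage and the gradient term are orthogonal to $\mathcal N$. ∎

We also use the standard fact that a bounded sequence with vanishing increments has a connected cluster set.

### The case $\epsilon_\infty>0$

By (11) and (13), the scales stay in a compact subset of $(0,\infty)$, $x^t$ is bounded, and $E_t$ converges. Hence $\Delta^t\to0$.

The same bounds keep $P_t$ away from zero. So step 5 minimizes a function of $(1/\alpha,1/\beta)$ that is uniformly strongly convex on the relevant compact set. The resulting decrease tends to zero, and therefore so do the increments of $\alpha_t$ and $\beta_t$.

Take a subsequence on which $T_t=T$ and the iterates converge to $(x,\pi,\alpha,\beta,\epsilon_\infty)$. By continuity, the first two relations in (4) hold, and step 5 maps $(x,\pi,\epsilon_\infty)$ to $(\alpha,\beta)$. If $\alpha=\beta$, then $P=n(1-p)^2>n/2$, and Lemma 2 gives $\widehat\alpha<\widehat\beta$, a contradiction. Thus $\alpha<\beta$ at every cluster point, and pooling occurs finitely often. Step 4 gives $r(x)_{K+1}\ge n\epsilon_\infty$. So every cluster point is stationary.

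On the support of $x$, the weight equals $1/\beta$ inside $T$ and is strictly larger outside. Hence
$$T=\{i\in\operatorname{supp}x:\ |A_i^\top(y-Ax)|=\lambda/\beta\}$$
is determined by $(x,\beta)$. If $T_{t+1}\ne T_t$ infinitely often, one pair $(x,\beta)$ would carry two different sets. Therefore $T_t=T$ eventually.

Theorem 1 and connectedness now show that $(\alpha_t,\beta_t,Ax^t,x^t_{T^c})$ converges, and so does $\pi^t$. The entries on $T$ stay away from zero, so their signs are eventually fixed. By Lemma 4, the increments of $\Pi x^t$ are eventually nonnegative multiples of one vector. Being bounded, $\Pi x^t$ converges. The linear map $x\mapsto(Ax,x_{T^c},\Pi x)$ is injective, which proves (a).

### The case $\epsilon_\infty=0$

**Step 1: the support is trapped.** Suppose that $t$ is large and $r(x^t)_{K+1}\le n\epsilon_t$. This holds whenever $\epsilon_t<\epsilon_{t-1}$, hence infinitely often.

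For $i\notin T_t$, (11) gives $|x_i^t|\le n^2\alpha_{t-1}$, so $\pi_i^t\ge(1-p)e^{-n^2}$. Then $\alpha_t\le C\epsilon_t$ by (11), and $\omega_i^t\ge\delta/\epsilon_t$. On the other hand, (11) and (13) give $L_t\le C\log(1/\epsilon_t)$. Therefore
$$|v_i^t|\le C\sqrt{\log(1/\epsilon_t)}<\tau\lambda\omega_i^t.$$
Thus $\operatorname{supp}x^{t+1}\subseteq T_t$ and $r(x^{t+1})_{K+1}=0$. By induction, this holds at all later times.

By the tie rule, $T_{t+1}$ is the unique $K$-element superset of $\operatorname{supp}x^{t+1}$ with the least index sum. That sum decreases strictly at each change of $T_t$, so $T_t=T$ eventually. Also $P_t\ge n(1-p)^2>n/2$, so pooling stops.

**Step 2: a renormalized energy.** For large $t$, put
$$X_t=\|x^t\|_1,\quad k_t=n-P_t,\quad \nu_t=1/\beta_t,\quad \tilde p=\frac K{n-K},\quad Z_t=P_t+\tilde p\epsilon_t\nu_t.$$
Then $k_t\in[K,n/2)$, and the updates become

$$\alpha_t=\frac{\epsilon_t}{P_t},\qquad\nu_t=\frac{k_t}{X_t+\epsilon_t},\qquad P_{t+1}=(n-K)\frac{P_t}{Z_t},\qquad k_{t+1}=K+\frac{K\epsilon_t\nu_t}{Z_t}.\tag{14}$$

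Define $W_t=L_t+\lambda\phi(X_t,k_t,\epsilon_t)$, where

$$\phi(X,k,\epsilon)=K\log\frac{X+\epsilon}k-(n-K)\log\Big(n-k+\frac{\tilde pk\epsilon}{X+\epsilon}\Big).$$

Let $\nu'=k_{t+1}/(X_{t+1}+\epsilon_t)$ and $Z'=P_{t+1}+\tilde p\epsilon_t\nu'$. Then $Z'/Z_t$ is the convex combination of $P_{t+1}/P_t$ and $\nu'/\nu_t$ with first weight $P_t/Z_t$. Concavity of the logarithm and $\log s\ge1-1/s$ give

$$
\begin{aligned}
\phi(X_t,k_t,\epsilon_t)-\phi(X_{t+1},k_{t+1},\epsilon_t)&=K\log\frac{\nu'}{\nu_t}+(n-K)\log\frac{Z'}{Z_t}\\
&\ge P_{t+1}\log\frac{P_{t+1}}{P_t}+k_{t+1}\log\frac{\nu'}{\nu_t}\\
&\ge k_t-\nu_t(X_{t+1}+\epsilon_t)=\nu_t(X_t-X_{t+1}).
\end{aligned}
$$

Together with (12), this yields

$$W_t-W_{t+1}\ge\delta d_t+\lambda\int_{\epsilon_{t+1}}^{\epsilon_t}\partial_\epsilon\phi(X_{t+1},k_{t+1},s)\,ds.\tag{15}$$

For $k\le n/2$ we have $\partial_\epsilon\phi\ge\frac K{X+\epsilon}\big(1-\frac k{n-k}\big)\ge0$. So $W_t$ is nonincreasing. Moreover, with $Y_t=X_t+\epsilon_t$,
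$$W_t=L_t+\lambda K\log Y_t+O(1).$$
In particular, $x^t$ is bounded.

**Step 3: collapse to zero.** Suppose that $Y_t$ is sufficiently small at some large $t$. Then $\|v^t\|\le C\sqrt{\log(1/Y_t)}$, while every threshold is at least $\tau\lambda K/Y_t$. Hence $x^{t+1}=0$ and $Y_{t+1}\le Y_t$, and the iterates remain zero.

Both scales then tend to zero. By (14), $k_{t+1}=K+Kk_t/(n-(1-\tilde p)k_t)$. This map is increasing, so $k_t$ is monotone and $\pi^t$ converges. This is case (c).

**Step 4: nonzero limits.** Otherwise $X_t$ stays away from zero, $W_t$ is bounded below, and $\Delta^t\to0$. By (14), $k_t\to K$, $\alpha_t\to0$ and $\pi^t\to\mathbf 1_{T^c}$. Every cluster point therefore satisfies (5). By Theorem 1 and connectedness, $Ax^t$ and $\beta_t$ converge. If $A_T$ is injective, so does $x^t$.

Suppose instead that $\bar b<1$. Choose a cluster point $\bar x$ whose support $I$ has maximal size. Choose $\varrho>0$ so that every point within $2\varrho$ of $\bar x$ has the signs of $\bar x$ on $I$. By maximality, every cluster point in this ball has support $I$, and so lies in $\bar x+\mathcal N$.

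Assume that $x^t\not\to\bar x$, and decrease $\varrho$ so that $\|x^t-\bar x\|>\varrho$ infinitely often. Take $x^{t_j}\to\bar x$, and let $s_j$ be the first time after $t_j$ at which $\|x^{s_j}-\bar x\|>\varrho$. Along a subsequence, $x^{s_j}\to x'$ with $\|x'-\bar x\|=\varrho$ and $x'-\bar x\in\mathcal N$. However, Lemma 4 gives
$$\|\Pi(x^{s_j}-x^{t_j})\|\le\frac{\|\Delta^{t_j}\|}{1-\bar b}\to0.$$
Thus $x'=\bar x$, a contradiction. This proves (b). ∎

## Appendix 3: proof of Theorem 3

We keep the notation of Appendix 2 and take $t$ large. Put $e_t=\|x^t-x^\infty\|$ and $D_t=\|\Delta^t\|+\|\Delta^{t+1}\|$. From (14),

$$\nu_tX_t-K=\frac{K\epsilon_{t-1}\nu_{t-1}}{Z_{t-1}}-\epsilon_t\nu_t.\tag{16}$$

**(i)** Suppose that $e_t=o(\kappa_t)$. Then $D_t=o(\kappa_t)$, and step 4 gives $\epsilon_t\sim\kappa_t$. Step 2, read at a nonzero coordinate of $x^\infty$, gives $\nu_t-\nu_\infty=o(\kappa_t)$. So the left side of (16) is $o(\kappa_t)$. Since $Z_t\to n-K$, the right side is asymptotic to $-(1-\tilde p)\nu_\infty\kappa_t$. As $\tilde p\le1/3$, this is a contradiction.

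**(ii)** We work with vectors supported on $T$. On this space $F_\nu=f+\lambda\nu\|\cdot\|_1$ is strongly convex. Its minimizer $u(\nu)$ is Lipschitz in $\nu$, and $u(\nu_\infty)=x^\infty$.

The computation leading to (9) shows that, for each $\nu$ near $\nu_\infty$, the quantity $\nu\|u(\nu)\|_1-K$ equals $\psi_w(\nu)$ for one of finitely many $w$. By continuity, only those $w$ with $\psi_w(\nu_\infty)=0$ occur. This root is simple under either hypothesis:

- A double root requires $\lambda=\langle w,y\rangle^2/(4K\|w\|^2)$, and there are finitely many such values.
- Since $\|w\|^2\le K/\sigma^2$, the second hypothesis gives $\psi_w'(\nu_\infty)=X_\infty-\lambda K\|w\|^2/X_\infty>0$.

Hence $\big|\nu\|u(\nu)\|_1-K\big|\ge\delta|\nu-\nu_\infty|$ near $\nu_\infty$.

By step 2, $F_{\nu_t}$ has a subgradient of norm $O(D_t)$ at $x^{t+1}$, so $\|x^{t+1}-u(\nu_t)\|\le CD_t$. Combining this with (16) gives the error bound

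$$|\nu_t-\nu_\infty|+e_t+e_{t+1}\le C(D_t+\epsilon_{t-1}).\tag{17}$$

The function $\phi$ is smooth near $(X_\infty,K,0)$, and its gradient there is $(\nu_\infty,0,\ell)$ for some $\ell$. Put $\widetilde W_t=W_t-W_\infty-\lambda\ell\epsilon_t$. Since $k_{t+1}-K=O(\epsilon_t)$, Taylor's formula gives
$$\widetilde W_{t+1}=F_{\nu_\infty}(x^{t+1})-F_{\nu_\infty}(x^\infty)+N_{t+1}+O(e_{t+1}^2+\epsilon_t^2).$$
By convexity, the first difference is at most $C(D_t+|\nu_t-\nu_\infty|)e_{t+1}$. So (17) yields

$$\widetilde W_{t+1}\le C(D_t^2+\epsilon_{t-1}^2).\tag{18}$$

Injectivity of $A_T$ gives $d_t\ge\delta D_t^2$. By (17), the integrand in (15) is $\ell+O(D_t+\epsilon_{t-1})$. Young's inequality then gives
$$\widetilde W_t-\widetilde W_{t+1}\ge\delta D_t^2-C'(\epsilon_t-\epsilon_{t+1})\epsilon_{t-1}.$$
Thus $\Psi_t=\widetilde W_t+C'\epsilon_{t-1}\epsilon_t$ satisfies $\Psi_t-\Psi_{t+1}\ge\delta D_t^2$. Since $\Psi_t\to0$, it is nonnegative.

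Step 4 gives $\epsilon_{t-1}\le\kappa_{t-1}+cD_{t-1}$. With (18), we obtain $\Psi_{t+1}\le C(\Psi_{t-1}-\Psi_{t+1}+\kappa_{t-1}^2)$. Hence, for some $q_0<1$,
$$\Psi_{t+1}\le q_0\Psi_{t-1}+\kappa_{t-1}^2.$$
Choose $q<1$ with $q^4>q_0$, and set $m_t=\max_{1\le s\le t}q^{t-s}\kappa_s$. Since $m_t\ge\kappa_t$ and $m_{t+1}\ge qm_t$, induction gives $\Psi_t\le Cm_t^2$. Then $D_t\le Cm_t$, and (17) gives $e_t\le Cm_t$. ∎

## Appendix 4: proof of Theorem 4

Here constants depend only on $(A,K,\tau)$. We first fix a small $\theta>0$, and then take $M$ large compared with $1/\theta$. In particular, $\|\eta\|\le\theta\sqrt\lambda$. Put $R=\|x^\star\|$, $\tilde x=x^\star+A^+\eta$ and $h^t=x^t-\tilde x$.

**Two inequalities.** There are $\rho\in[0.9,1)$ and $\delta_0,C_0>0$ such that

$$\rho\|h_{U^c}\|_1-\|h_U\|_1\ge\delta_0\|h\|-C_0\|Ah\|\qquad(h\in\mathbb R^n,\ |U|\le2K).\tag{19}$$

On $\ker A$ this follows from compactness. It extends to all $h$ because $\operatorname{dist}(h,\ker A)\le C\|Ah\|$.

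Next, for every $u\in\mathbb R^n$,

$$
\|x^{t+1}-u\|^2+\delta\|A(x^{t+1}-u)\|^2\le\|x^t-u\|^2+C\|A(\tilde x-u)\|^2-2\tau\lambda\langle\omega^t,|x^{t+1}|-|u|\rangle.\tag{20}
$$

To see this, put $h=x^t-u$, $h'=x^{t+1}-u$, $\xi=A(\tilde x-u)$ and $\zeta=v^t-x^{t+1}$. Then $h'+\zeta=h-\tau A^\top(Ah-\xi)$. Since $\tau\|A\|^2<2$, squaring gives
$$\|h'\|^2+2\langle h',\zeta\rangle+\|\zeta\|^2+\delta\|Ah\|^2\le\|h\|^2+C\|\xi\|^2.$$
Now use $\langle h',\zeta\rangle\ge\tau\lambda\langle\omega^t,|x^{t+1}|-|u|\rangle$ and $\|Ah'\|\le C(\|Ah\|+\|\xi\|+\|\zeta\|)$.

**Regular times.** Call $t\ge1$ *regular* if $r(x^t)_{K+1}\le\alpha_{t-1}\log(1/\rho)$. At such a time, $\pi_i^t\ge\rho\,a(0;\alpha_{t-1},\beta_{t-1})$ for $i\notin T_t$. Hence $P_t\ge\frac9{16}\rho n>n/2$, and there is no pooling. With $\bar\omega_t=\max_i\omega_i^t$, (2) and (11) give

$$\alpha_t\le r(x^t)_{K+1}+\epsilon_t,\qquad\max\Big\{\rho\bar\omega_t,\frac1{2\alpha_t}\Big\}\le\omega_i^t\le\bar\omega_t\le\frac n{\epsilon_t}\quad(i\notin T_t).\tag{21}$$

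Note also that $r(x^t)_{K+1}\le\|x^t-x^\star\|$.

**Step 1: large $\epsilon_t$.** Let $t$ be regular with $\epsilon_t\ge\sqrt\lambda/\theta$. By (21), and by (19) with $U=S\cup T_t$,
$$\langle\omega^t,|x^{t+1}|-|\tilde x|\rangle\ge\bar\omega_t\big(\delta_0\|h^{t+1}\|-C_0\|Ah^{t+1}\|-C\|\eta\|\big).$$
Inequality (20) with $u=\tilde x$, followed by Young's inequality, gives
$$\|h^{t+1}\|^2\le\|h^t\|^2-2\tau\lambda\bar\omega_t\big(\delta_0\|h^{t+1}\|-C\|\eta\|-C\lambda\bar\omega_t\big).$$
Since $\lambda\bar\omega_t\le n\theta\sqrt\lambda$, there are $C_1\ge1$ and $\delta_1>0$, independent of $\theta$ and $M$, such that

$$\|h^{t+1}\|\le\max\{C_1\theta\sqrt\lambda,\ \|h^t\|-\delta_1\lambda\bar\omega_t\}.\tag{22}$$

Set $C_2=C_1+\|A^+\|$, and require $C_2\theta<\min\{1/2,\log(1/\rho)\}$.

**Step 2: small $\epsilon_t$.** Let $t$ be regular, with $\epsilon_t<\sqrt\lambda/\theta$ and

$$\|x^t-x^\star\|\le C_2\theta\sqrt\lambda.\tag{23}$$

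We show that (23) also holds at time $t+1$. By (7), the bound (23) implies $S\subseteq T_t$ and $\|x^t\|_1\ge\|x^\star\|_1/2$. Hence $\lambda\omega_i^t\le2n\sqrt\lambda/M$ on $T_t$ by (11), and $\lambda\omega_i^t\ge\theta\sqrt\lambda/4$ off $T_t$ by (21).

Suppose that $h=x^{t+1}-x^\star$ has norm greater than $C_2\theta\sqrt\lambda$. Then (20) with $u=x^\star$ gives
$$\|Ah\|^2+\theta\sqrt\lambda\,\|h_{T_t^c}\|_1\le C\frac{\sqrt\lambda}M\|h\|.$$
So $\|Ah\|+\|h_{T_t^c}\|_1\le C\|h\|/\sqrt{\theta M}$. For large $M$, this contradicts (19) with $U=T_t$.

**Step 3: the initial phase.** Since $x^0=0$, we have $\|h^1\|\le C_3R$ for some $C_3\ge1$. For $1\le t\le t_0$, (7) and (11) give $\epsilon_t\ge MR\ge\sqrt\lambda/\theta$ and $\alpha_{t-1}\ge MR/n$.

If $\|h^t\|\le C_3R$, then $t$ is therefore regular, and (21) gives $\bar\omega_t\ge1/(4\epsilon_0)$. By (22), the bound $\|h^t\|\le C_3R$ persists up to time $t_0$. The error drops by at least $\delta_1\lambda/(4\epsilon_0)$ per step until it is at most $C_1\theta\sqrt\lambda$, and then remains below that level. By the choice of $t_0$, we get $\|h^{t_0}\|\le C_1\theta\sqrt\lambda$ for large $M$.

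**Step 4: induction.** We claim that every $t\ge t_0$ is regular and satisfies (23). While $\epsilon_t\ge\sqrt\lambda/\theta$, (22) preserves the stronger bound $\|h^t\|\le C_1\theta\sqrt\lambda$. Afterwards, Step 2 preserves (23). It remains to check that $t+1$ is regular.

- If $\alpha_t\ge\sqrt\lambda$, this follows from (23) at time $t+1$.
- If $\alpha_t<\sqrt\lambda$, the thresholds off $T_t$ exceed $\tau\sqrt\lambda/2$ by (21). Since $S\subseteq T_t$, we have $|v_i^t|\le C\theta\sqrt\lambda$ there. For small $\theta$, the vector $x^{t+1}$ is supported on $T_t$, so $t+1$ is regular.

This proves the claim, and shows that pooling never occurs.

**Conclusion.** By Theorem 2, $x^t\to x^\infty$ and $n\epsilon_\infty\le r(x^\infty)_{K+1}\le C_2\theta\sqrt\lambda$. By (21), $\alpha_t<\sqrt\lambda$ eventually, so the iterates become $K$-sparse. By (23), they are nonzero. Thus case (b) holds, with $S\subseteq T$.

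The matrix $A_T$ is injective by (19). Relation (5) gives

$$x^\infty_T-x^\star_T=A_T^+\eta-\frac{\lambda K}{\|x^\infty\|_1}(A_T^\top A_T)^{-1}g,\qquad\|g\|_\infty\le1 .$$

Finally, $\|x^\infty\|_1\ge\|x^\star\|_1/2\ge M\sqrt\lambda/2$. This gives the error bound and, for large $M$, the condition $\lambda K^2<\sigma^2\|x^\infty\|_1^2$. ∎
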